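# Geodesics of the Continuous Edit Distance for Every Gap Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Continuous Edit Distance (CED) of Tchitchek, Kissi and Tierny compares time-varying persistence diagrams (TVPDs) after cutting them into pieces of duration $\Delta$. It is known to be geodesic when its gap penalty $\beta$ equals $1$, and the case $\beta<1$ was left open. We settle this case, both at a fixed step and in the limit $\Delta\to0$. At a fixed step, the length of a path does not depend on $\beta$. Over a complete separable space with a closed reference set, the CED is geodesic exactly when $\beta=1$ and every point has a nearest point in that set. As $\Delta\to0$, the CED converges to a *step-free* distance, at the optimal rate $O(\Delta)$ for inputs of bounded variation. Our main theorem states that this limit is geodesic for every $\beta\in(0,1]$, over every separable metric space and for every reference set. The geodesics are explicit: each intermediate TVPD consists of at most four excerpts of the two inputs.

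**Index Terms**—Topological data analysis, time-varying data, edit distance, geodesics.

## I. Introduction

Simulations and sensors often describe a phenomenon by a long sequence of datasets. Topological data analysis summarizes each of them by a persistence diagram, which turns the sequence into a time-varying persistence diagram (TVPD). Comparing such objects requires a distance that tolerates shifts in time. Interpolating or averaging them also requires geodesics.

Tchitchek, Kissi and Tierny [1] introduced the Continuous Edit Distance (CED) for this purpose. It cuts two TVPDs into subdivisions of duration $\Delta$ and edits one sequence into the other. Deleting or inserting a subdivision costs $\beta$ times its distance to a reference set $A$. Their main theorem [1, Thm. B.18] states that the CED is geodesic under three hypotheses:

- the gap penalty is $\beta=1$;
- the space of values is geodesic and Polish;
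- $A$ is closed and *proximinal*, meaning that every point has a nearest point in $A$.

The first hypothesis matters in practice, since lowering $\beta$ is how one compares TVPDs of different durations. The extension to $\beta<1$ is posed as an open problem in [1, Sec. VII-C].

This paper shows that the extension is impossible at a fixed step, and that the step is the only obstacle. In the limit $\Delta\to0$, the geodesic theorem holds with none of the three hypotheses. Only separability is kept, as in the definition of the CED.

### A. Related work

Two lines of research bear on our results: *(i)* the geometry of spaces of diagrams and of maps, and *(ii)* edit and transport distances.

**(i) Spaces of diagrams and of maps:** Persistence diagrams with the $2$-Wasserstein distance form a complete separable geodesic space [2], [3]. For diagrams over a metric pair, Bubenik and Hartsock [4] show that optimal matchings always exist exactly when the reference set is proximinal. Our fixed-step criterion is an analogue for TVPDs.

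Bauer, Mémoli, Needham and Nishino [5, Thm. 2] show that $L^1$ maps from a nonatomic Polish probability space to any Polish metric space form a geodesic space. Lemma B.2 is an instance of this phenomenon. Their setting has no gaps, time shifts or order constraint. Chains with small steps, our tool for bounding lengths from below, are studied in general metric spaces by Zühlke [6].

**(ii) Edit and transport distances:** The CED extends the edit distance with real penalty [7], and the triangle inequality for weighted edit distances goes back to Sellers [8]. Recent work on metric edit costs concerns fast approximation for finite strings [9]. Continuous forms of monotone partial matching appear in partial Fréchet similarity [10], and duration-dependent edit costs appear for timed words [11].

Our step-free distance resembles generalized Wasserstein distances [12] and partial transport $L^p$ distances [13]. Unlike these, it requires the transport to preserve the order of time. We also use Minty's parametrization of monotone sets [14] and systematic sampling [15]. We know of no earlier result on CED geodesics for $\beta<1$.

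### B. Contributions

Our results are the following.

- *A complete answer at a fixed step:* For every $\beta$, the length metric induced by the CED is the CED with penalty $1$. We characterize the pairs joined by a geodesic when $\beta<1$, and we strengthen [1, Thm. B.18] to an equivalence (Theorems B.5 and B.6).
- *A step-free distance:* We identify the limit of the CED as $\Delta\to0$, prove that it has optimal assignments, and give an error bound of optimal order (Proposition B.8 and Theorem B.9).
- *Geodesics for every gap penalty:* The limit is geodesic for all $\beta\in(0,1]$, all separable spaces of values and all reference sets (Theorem B.11, our main theorem).
- *A three-step construction for every gap penalty:* For piecewise-constant TVPDs, the delete, substitute, insert scheme of [1] extends to exact geodesics of the limit (Proposition B.10).

## II. Preliminaries

This section fixes notation and recalls the distance of [1]. Appendix A lists the standard facts that we use. Appendix B contains the formal statements and their proofs.

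### A. Input data

Let $(E,d)$ be a separable metric space and $A\subset E$ a non-empty set. In applications, $E$ is the space of persistence diagrams, $d=W_2$, and $A$ contains only the empty diagram. Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$, and write
$$\rho=(1-\alpha)\,d,\qquad |z|=\rho(z,A)\quad(z\in E).$$
The function $z\mapsto|z|$ is $1$-Lipschitz for $\rho$.

A *TVPD* is a measurable map $P$ with bounded image, from a finite union of bounded intervals to $E$. We ignore null sets, take intervals of the form $[s,s')$, and allow the empty TVPD $\varnothing$. Let $\mathcal S$ be the set of TVPDs. We write $\lambda_P$ for the Lebesgue measure $\lambda$ restricted to $\operatorname{dom}P$, and we set
$$T_P=\lambda(\operatorname{dom}P),\qquad \|P\|=\int|P(s)|\,d\lambda_P(s).$$
Let $V_P\in[0,\infty]$ be the total $\rho$-variation of $P$, summed over the components of its domain. For the input TVPDs of [1], which interpolate diagrams $X_0,\dots,X_N$ geodesically, $V_P=(1-\alpha)\sum_nW_2(X_n,X_{n+1})$.

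### B. The CED at a fixed step

Let $\mathcal S^\Delta\subset\mathcal S$ consist of the TVPDs whose domain is a disjoint union of intervals $[s_i,s_i+\Delta)$, with $s_1<\dots<s_{N_P}$. The restrictions $P_i$ to these intervals are the *subdivisions* of $P$. For subdivisions $p,q$ starting at times $s,t$, let
$$D(p,q)=\int_0^\Delta\rho\big(p(s+u),q(t+u)\big)\,du+\alpha\Delta|s-t|.$$
This is a metric, and $\big|\|p\|-\|q\|\big|\le D(p,q)$.

A *$\Delta$-assignment* is a strictly increasing partial map $f$ from $\{1,\dots,N_P\}$ to $\{1,\dots,N_Q\}$. Given a gap cost $h$, set
$$C_h(P,Q)=\min_f\Big[\sum_{i\in\operatorname{dom}f}D(P_i,Q_{f(i)})+\sum_{i\notin\operatorname{dom}f}h(P_i)+\sum_{j\notin\operatorname{Im}f}h(Q_j)\Big].\tag{1}$$
The distance $\mathrm{CED}^\Delta_\beta$ of [1] is the case $h(p)=\beta\|p\|$. We omit $\alpha$ from the notation.

As in [1, Thm. B.18], TVPDs at distance zero are identified. Each class contains exactly one *reduced* TVPD, that is, one with $\|P_i\|>0$ for all $i$ (Lemma B.1). A *geodesic* is a continuous path whose length equals the distance between its endpoints.

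## III. Geodesics at a Fixed Step

This section explains why the restriction to $\beta=1$ in [1] cannot be removed.

### A. Overview

The discount $\beta$ applies only when a whole subdivision disappears at once, and this is a jump. Along a continuous path, a subdivision must first approach $A$ through substitutions, which are charged in full.

This can be quantified exactly. Consider the finite chains from $P$ to $Q$ whose steps have $\mathrm{CED}^\Delta_\beta$-size at most $\delta$. The infimum of their total lengths is $C_{h_\delta}(P,Q)$, where
$$h_\delta(p)=\max\Big\{\beta\|p\|,\ \|p\|-\frac{1-\beta}{\beta}\,\delta\Big\}\tag{2}$$
(Proposition B.4). As $\delta\to0$, the discount disappears.

### B. Existence of geodesics

It follows that every path has the same length for $\mathrm{CED}^\Delta_\beta$ as for $\mathrm{CED}^\Delta_1$. For $\beta<1$, two reduced TVPDs are joined by a geodesic exactly when some optimal assignment has no deletion and no insertion (Theorem B.5). In particular, reduced TVPDs of different durations are never joined by one.

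For $E$ complete and $A\subsetneq E$ closed, we obtain (Theorem B.6)
$$(\mathcal S^\Delta,\mathrm{CED}^\Delta_\beta)\text{ is geodesic}\iff\beta=1\text{ and }A\text{ is proximinal}.$$
Whether $E$ is geodesic plays no role.

Formula (2) also suggests a remedy. The subdivisions of fixed inputs satisfy $\|p\|=O(\Delta)$, so jumps of size $O(\Delta)$ already recover the whole discount. We therefore let $\Delta$ tend to zero.

## IV. Step-Free Continuous Edit Distance

We now describe the limit of the CED and relate it to the dynamic program of [1].

### A. Definition

A set $\Gamma\subset\mathbb R^2$ is *monotone* if it contains no points $(s,t),(s',t')$ with $s<s'$ and $t>t'$. An *assignment* between $P,Q\in\mathcal S$ is a Borel measure $\pi$ on $\mathbb R^2$ with monotone support, whose marginals satisfy $\pi^1\le\lambda_P$ and $\pi^2\le\lambda_Q$. Its cost is
$$\operatorname{cost}(\pi)=\int\big[\rho(P(s),Q(t))+\alpha|s-t|\big]\,d\pi+\beta\int|P|\,d(\lambda_P-\pi^1)+\beta\int|Q|\,d(\lambda_Q-\pi^2).\tag{3}$$
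The three terms account for substitution, deletion and insertion. The *step-free CED* is
$$\mathrm{CED}^0_\beta(P,Q)=\inf_\pi\operatorname{cost}(\pi).$$
It is convenient to rewrite (3) as
$$\operatorname{cost}(\pi)=\beta\|P\|+\beta\|Q\|-\int g_{PQ}\,d\pi,\tag{4}$$
where
$$g_{PQ}(s,t)=\beta|P(s)|+\beta|Q(t)|-\rho(P(s),Q(t))-\alpha|s-t|.$$

**Key properties.** The infimum is attained, and $\mathrm{CED}^0_\beta$ is a pseudometric (Proposition B.8). It is a metric on the TVPDs with $|P|>0$ everywhere, which is the standing assumption in the main text of [1]. In general we again identify TVPDs at distance zero.

### B. Computation via dynamic programming

A $\Delta$-assignment defines an assignment of the same cost, which translates each matched interval onto its partner. Conversely, any assignment can be rounded to a $\Delta$-assignment with little loss. For $P,Q\in\mathcal S^\Delta$, Theorem B.9 gives
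$$0\le\mathrm{CED}^\Delta_\beta(P,Q)-\mathrm{CED}^0_\beta(P,Q)\le\Delta\Big[\frac{1+\beta}{2}(V_P+V_Q)+\frac\alpha3(T_P+T_Q)\Big].\tag{5}$$
Convergence also holds without bounded variation. The dynamic program of [1] is thus a first-order scheme for $\mathrm{CED}^0_\beta$.

## V. Step-Free Continuous Edit Distance Geodesics

This section presents the construction behind the main theorem (Theorem B.11):

> For every separable metric space $E$, every non-empty $A\subset E$ and every $\beta\in(0,1]$, the space $(\mathcal S,\mathrm{CED}^0_\beta)$ is geodesic.

### A. Overview

An optimal assignment may stretch time, and so leave a fraction of *every* instant unmatched (Sec. VI-A). The unmatched part is then not a TVPD, and it cannot be deleted or inserted in a separate phase.

We instead perform the three edit operations together, at a moving cut with $P$ on one side and $Q$ on the other. The two sides must never overlap in time. To ensure this, the cut moves forward where the assignment sends instants to earlier times, and backward where it sends them to later times.

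### B. Steps of the geodesic

Fix an assignment $\pi$ and a window $[a,b]$ containing both domains.

*1) Parametrizing the assignment:* There is a $1$-Lipschitz function $\omega$ on $[a,b]$, vanishing at $a$ and $b$, such that $\pi$ is supported on the curve
$$\big(\xi(r),\eta(r)\big)=\big(r-\omega(r),\ r+\omega(r)\big).\tag{6}$$

*2) Forward motion:* If $\omega(v)\le0$, let $G_v$ be $Q$ on $[a,\eta(v))$, followed by $P$ on $[\xi(v),b)$.

*3) Backward motion:* If $\omega(v)>0$, let $(v^-,v^+)$ be the component of $\{\omega>0\}$ containing $v$, and put $r=v^-+v^+-v$. Let $G_v$ be
$$Q\text{ on }[a,v^-),\quad P\text{ on }[v^-,\xi(r)),\quad Q\text{ on }[\eta(r),v^+),\quad P\text{ on }[v^+,b).$$

Each input is used only where it is defined. When $\pi$ is optimal, $(G_v)_{a\le v\le b}$ is a geodesic from $P$ to $Q$.

### C. Piecewise-constant TVPDs

The implementation of [1] works with piecewise-constant TVPDs. If the inputs have $n$ and $n'$ pieces, some optimal assignment consists of at most $n+n'-1$ translations of intervals. When $E$ is geodesic, this gives a second geodesic, which interpolates the diagrams (Proposition B.10):

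1. Erase the unmatched part of $P$ progressively, from left to right.
2. Slide the matched intervals to their partners, moving their values along geodesics of $E$.
3. Reveal the unmatched part of $Q$ progressively.

The middle step is that of [1]. The other two steps change the domain instead of moving values toward $A$, and this is why they keep the discount $\beta$.

## VI. Results

This section illustrates the theory on two explicit examples and discusses its scope.

### A. Worked examples

*The order in (5) is optimal.* Fix $z$ with $|z|>0$. Let $P\equiv z$ on $[0,1)$, let $Q\equiv z$ on $[-\frac13,\frac53)$, and take $\Delta=2^{-k}$. Assignments have mass at most $1$, and $g_{PQ}\le2\beta|z|$. The diagonal assignment is therefore optimal, and $\mathrm{CED}^0_\beta(P,Q)=\beta|z|$.

A $\Delta$-assignment shifts every matched subdivision by at least $\Delta/3$. If it matches a total duration $m\le1$, it costs at least $\beta|z|+2\beta|z|(1-m)+m\alpha\Delta/3$. Hence
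$$\mathrm{CED}^\Delta_\beta(P,Q)-\mathrm{CED}^0_\beta(P,Q)\ge\min\{\alpha\Delta/3,\ 2\beta|z|\}.$$

*Time dilation.* Take $\alpha=1/4$, with the empty diagram as reference. Let $Z(s)$ be the diagram with the single point $(s,s+H)$. Then $\mu=|Z(s)|$ does not depend on $s$. For $H$ large, we have $2\beta\mu>\alpha$ and $\rho(Z(s),Z(s'))=K|s-s'|$ on $[0,1]$, where $K=(1-\alpha)\sqrt2>2\alpha$.

Let $P(s)=Z(s)$ on $[0,1)$ and $Q(t)=Z(t/2)$ on $[0,2)$. For each $s$, the function $g_{PQ}(s,\cdot)$ has a positive maximum, attained only at $t=2s$. The unique optimal assignment therefore sends all of $P$ along $s\mapsto2s$. It costs $\beta\mu+\alpha/2$ and leaves half of every instant of $Q$ unmatched. Our geodesic consists of $P$ on $[0,s)$ and $Q$ on $[2s,2)$, with $s$ decreasing from $1$ to $0$.

### B. Time performance

The construction of Sec. V-B accepts any assignment. In particular, it accepts the one that the dynamic program of [1] computes from $O(N_PN_Q)$ local distances. The resulting path $\gamma$, parametrized by accumulated cost, satisfies
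$$|\ell-\ell'|-\varepsilon\le\mathrm{CED}^0_\beta\big(\gamma(\ell),\gamma(\ell')\big)\le|\ell-\ell'|,$$
where $\varepsilon$ is the right-hand side of (5). This follows from Theorem B.11 and fact (A4). For fixed inputs of bounded variation, accuracy $\varepsilon$ thus takes $O(\varepsilon^{-2})$ local distances, for every $\beta$.

### C. Limitations

For $\beta<1$, our existence theorem concerns the limit distance. By Theorem B.5, this is unavoidable. Intermediate TVPDs may have jumps, and gaps in their domains. We give no algorithm for an exactly optimal step-free assignment, and we report no experiments.

## VII. Conclusion

At a fixed step, the gap penalty changes the distances between TVPDs but not the lengths of paths, so the CED is not geodesic for $\beta<1$. Its limit as the step vanishes is geodesic for every penalty, with no geometric assumption on the values or on the reference set. The barycenter heuristics of [1] use only distances and geodesic steps, so they can now be formulated for every $\beta$. The existence of exact barycenters of three or more TVPDs is a separate question, which we do not address.

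## References

[1] S. Tchitchek, M. Kissi, and J. Tierny, "Continuous edit distance, geodesics and barycenters of time-varying persistence diagrams," arXiv:2512.12939, 2025.

[2] Y. Mileyko, S. Mukherjee, and J. Harer, "Probability measures on the space of persistence diagrams," *Inverse Problems*, vol. 27, 2011.

[3] K. Turner, Y. Mileyko, S. Mukherjee, and J. Harer, "Fréchet means for distributions of persistence diagrams," *Discrete Comput. Geom.*, vol. 52, 2014.

[4] P. Bubenik and I. Hartsock, "Topological and metric properties of spaces of generalized persistence diagrams," arXiv:2205.08506, 2022.

[5] M. Bauer, F. Mémoli, T. Needham, and M. Nishino, "Metric geometry of Lebesgue, Wasserstein, and Gromov-Wasserstein spaces: Submetries, curvature, and geodesics," arXiv:2608.11680, 2026.

[6] P. Zühlke, "On a discrete version of length metrics," arXiv:1506.08888, 2015.

[7] L. Chen and R. Ng, "On the marriage of Lp-norms and edit distance," in *Proc. VLDB*, 2004.

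[8] P. H. Sellers, "On the theory and computation of evolutionary distances," *SIAM J. Appl. Math.*, vol. 26, 1974.

[9] D. Das, E. Kipouridis, and T. Kociumaka, "Metric weighted edit distance: $(3+\varepsilon)$-approximation in $\widetilde O_\varepsilon(N^{1.6})$ time," arXiv:2609.20796, 2026.

[10] K. Buchin, M. Buchin, and Y. Wang, "Exact algorithms for partial curve matching via the Fréchet distance," in *Proc. SODA*, 2009.

[11] R. Lassaigne and M. de Rougemont, "Testing membership for timed automata," arXiv:1912.08277, 2019.

[12] B. Piccoli and F. Rossi, "Generalized Wasserstein distance and its application to transport equations with source," *Arch. Ration. Mech. Anal.*, vol. 211, 2014.

[13] X. Liu, Y. Bai, H. Tran, Z. Zhu, M. Thorpe, and S. Kolouri, "PT$L^p$: Partial transport $L^p$ distances," preprint, 2023.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

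[15] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

## Appendix A. Measure Theory Preliminaries

We use three classical facts, which can be found in [16], and one elementary remark on paths.

**(A1)** A TVPD agrees almost everywhere with a Borel map, and we use Borel representatives. By Lusin's theorem, for each $\varepsilon>0$ there is a compact subset of its domain, with complement of measure less than $\varepsilon$, to which its restriction is continuous.

**(A2)** If $E$ is Polish, a closed subset of $E\times E$ with non-empty vertical sections contains the graph of a universally measurable map (Jankov–von Neumann). Applying such a map to a Borel function of time gives a Lebesgue measurable function.

**(A3)** A sequence of measures of bounded mass on a compact metric space has a weakly convergent subsequence. If the limit gives positive mass to an open set, so do all late terms of the subsequence.

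**(A4)** Let $(G_v)_{a\le v\le b}$ be points of a metric space. Suppose that $\operatorname{dist}(G_v,G_{v'})\le\ell(v')-\ell(v)$ for $v\le v'$, where $\ell$ is continuous and nondecreasing from $0$ to $L$. Then $\gamma(\ell(v))=G_v$ defines a $1$-Lipschitz path on $[0,L]$, of length at most $L$. The triangle inequality gives
$$\operatorname{dist}(\gamma(\ell),\gamma(\ell'))\ge|\ell-\ell'|-\big(L-\operatorname{dist}(G_a,G_b)\big).$$
In particular, $\gamma$ is a geodesic if $L=\operatorname{dist}(G_a,G_b)$.

## Appendix B. Proofs

Unless stated otherwise, $E$ is any separable metric space, $A$ is any non-empty subset, and $\beta\in(0,1]$. Up to Theorem B.6, we fix $\Delta$ and abbreviate $\mathrm{CED}^\Delta_\beta$ to $C_\beta$. Since $\beta C_1\le C_\beta\le C_1$, continuity of a path does not depend on $\beta$. Let $L_\beta$ denote length with respect to $C_\beta$.

**Lemma B.1.** *Suppose that $0\le h(p)\le\|p\|$ and $|h(p)-h(q)|\le D(p,q)$ for all subdivisions $p,q$. Then $C_h$ is a pseudometric, unchanged when subdivisions with $\|p\|=0$ are removed. Distinct reduced TVPDs have positive $C_\beta$-distance.*

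*Proof.* We use the classical composition argument [8]. Take $\Delta$-assignments $f$ from $P$ to $Q$ and $f'$ from $Q$ to $R$, and consider $f'\circ f$.

- If $f(i)=j$ and $f'(j)=k$, then $D(P_i,R_k)\le D(P_i,Q_j)+D(Q_j,R_k)$.
- If $f(i)=j\notin\operatorname{dom}f'$, then $h(P_i)\le D(P_i,Q_j)+h(Q_j)$.
- If $i\notin\operatorname{dom}f$, then $h(P_i)$ already appears in the cost of $f$.

Unmatched subdivisions of $R$ are treated symmetrically. No term is used twice, which proves the triangle inequality. Symmetry is clear.

Removing a subdivision with $\|p\|=0$ costs nothing, so it changes no distance. Finally, an assignment of zero $C_\beta$-cost between reduced TVPDs has no gap and matches equal subdivisions. ∎

**Lemma B.2.** *If $N_P=N_Q$, there is a path $\gamma$ from $P$ to $Q$ with $L_1(\gamma)\le\sum_iD(P_i,Q_i)$.*

*Proof.* Let $P_i$ and $Q_i$ start at $s_i$ and $t_i$. For $\tau\in[0,1]$, let $P_i^\tau$ start at $(1-\tau)s_i+\tau t_i$. Its value at relative time $u$ is $Q(t_i+u)$ if $u<\tau\Delta$, and $P(s_i+u)$ otherwise. Consecutive starting times still differ by at least $\Delta$, so $P^\tau\in\mathcal S^\Delta$. For $\tau\le\tau'$,
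$$D(P_i^\tau,P_i^{\tau'})=\int_{\tau\Delta}^{\tau'\Delta}\rho\big(P(s_i+u),Q(t_i+u)\big)\,du+(\tau'-\tau)\,\alpha\Delta|s_i-t_i|.$$
Sum over $i$ and apply (A4). ∎

**Lemma B.3.** *Let $\kappa>0$.*

1. *For each subdivision $p$, there is an $A$-valued subdivision $\hat p$ on the same interval with $\rho(p(s),\hat p(s))\le|p(s)|+\kappa$.*
2. *Any $P,Q\in\mathcal S^\Delta$ are joined by a path with $L_1\le C_1(P,Q)+\kappa\Delta(N_P+N_Q)$.*

*If $E$ is Polish and $A$ is closed and proximinal, both statements hold with $\kappa=0$.*

*Proof.* Take a dense sequence in $A$, and let $\sigma(z)$ be its first term at $\rho$-distance less than $|z|+\kappa$ from $z$. The map $\sigma$ is Borel. For $\kappa=0$, we follow [1] and obtain $\sigma$ by applying (A2) to the closed set $\{(z,z')\in E\times A:\rho(z,z')=|z|\}$. In both cases, $\hat p=\sigma\circ p$ is measurable and bounded.

Now take a $C_1$-optimal assignment. Use Lemma B.2 to replace each deleted $p$ by $\hat p$, which then vanishes at no cost. Next, apply that lemma to the matched subdivisions. Finally, treat insertions as reversed deletions. Since $D(p,\hat p)\le\|p\|+\kappa\Delta$, the bound follows. ∎

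**Proposition B.4.** *Let $\delta>0$. Consider the chains $P=P^0,\dots,P^n=Q$ in $\mathcal S^\Delta$ with $C_\beta(P^{k-1},P^k)\le\delta$ for all $k$. Then*
$$\inf\sum_kC_\beta(P^{k-1},P^k)=C_{h_\delta}(P,Q).$$

*Proof.* Put $\varepsilon=\delta/\beta$. The function $h_\delta$ of (2) satisfies the hypotheses of Lemma B.1. It equals $\beta\|p\|$ if $\|p\|\le\varepsilon$, and $\|p\|-\varepsilon+\beta\varepsilon$ otherwise.

Consider a $C_\beta$-optimal assignment for one step of a chain. It costs at most $\delta$, so each unmatched subdivision has $\|p\|\le\varepsilon$. Its cost is therefore the same with the gap cost $h_\delta$. Thus $C_{h_\delta}(P^{k-1},P^k)\le C_\beta(P^{k-1},P^k)$. The triangle inequality for $C_{h_\delta}$ now gives the lower bound.

Conversely, take a $C_{h_\delta}$-optimal assignment and process its deletions one at a time. If $\|p\|\le\varepsilon$, remove $p$ in one step, of size at most $h_\delta(p)\le\delta$.

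If $\|p\|>\varepsilon$, replace $p$ by $\hat p$ on an initial segment of its interval, chosen so that the result $p'$ has $\|p'\|=\varepsilon$. Then $D(p,p')\le\|p\|-\varepsilon+\kappa\Delta$. Reach $p'$ by finely sampling the path of Lemma B.2, and remove it in one step of size at most $\beta\varepsilon=\delta$. The total is at most $h_\delta(p)+\kappa\Delta$.

Perform the substitutions by sampling the path of Lemma B.2, and the insertions as reversed deletions. Letting $\kappa\to0$ gives the upper bound. ∎

**Theorem B.5.** *In $\mathcal S^\Delta$, the following hold.*

1. *Every continuous path $\gamma$ satisfies $L_\beta(\gamma)=L_1(\gamma)$.*
2. *The infimum of $L_\beta$ over the paths from $P$ to $Q$ is $C_1(P,Q)$.*
3. *If $\beta<1$, two reduced TVPDs are joined by a $C_\beta$-geodesic if and only if $N_P=N_Q$ and $C_\beta(P,Q)=\sum_iD(P_i,Q_i)$.*

*Proof.* Let $\gamma'$ be a subpath of $\gamma$, with endpoints $R$ and $R'$. By uniform continuity, for every $\delta>0$ it can be sampled with steps of size at most $\delta$. Since $h_\delta(p)\ge\|p\|-\delta/\beta$, Proposition B.4 gives
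$$L_\beta(\gamma')\ge C_{h_\delta}(R,R')\ge C_1(R,R')-(N_R+N_{R'})\,\delta/\beta.$$
Hence $L_\beta(\gamma')\ge C_1(R,R')$. Summing over an arbitrary partition of $\gamma$ gives $L_\beta(\gamma)\ge L_1(\gamma)$. The reverse inequality follows from $C_\beta\le C_1$. This proves the first claim, and Lemma B.3 then gives the second.

Suppose that $\beta<1$ and that a geodesic joins $P$ and $Q$. Then $C_\beta(P,Q)=C_1(P,Q)$. If a $C_1$-optimal assignment had a gap, its cost would strictly decrease with penalty $\beta$, because $P$ and $Q$ are reduced. So it has no gap, which gives the stated condition. The converse follows from Lemma B.2. ∎

**Theorem B.6.** *Let $E$ be complete and separable, and let $A\subsetneq E$ be closed. Then $(\mathcal S^\Delta,\mathrm{CED}^\Delta_\beta)$ is geodesic if and only if $\beta=1$ and $A$ is proximinal.*

*Proof.* Sufficiency is Lemma B.3 with $\kappa=0$.

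Suppose that the space is geodesic. Fix $z\notin A$ and let $P\equiv z$ on $[0,\Delta)$. Theorem B.5, applied to $P$ and $\varnothing$, forces $\beta=1$.

Put $L=\Delta|z|$. On a geodesic from $P$ to $\varnothing$, let $P^k$ be the reduced TVPD at distance $2^{-k}L$ from $\varnothing$. Then $P^0=P$, $\|P^k\|=2^{-k}L$, and
$$C_1(P^k,P^{k+1})=\|P^k\|-\|P^{k+1}\|.$$
Since $D(p,q)\ge\|p\|-\|q\|$, an assignment from $P^k$ to $P^{k+1}$ costs at least
$$\|P^k\|-\|P^{k+1}\|+2\sum_{q\text{ inserted}}\|q\|.$$
An optimal one therefore has no insertion. By induction, each $P^k$ is a single subdivision, and $D(P^k,P^{k+1})=2^{-k-1}L$.

Let $X_k(u)$ be the value of $P^k$ at relative time $u$. Then
$$\int_0^\Delta\sum_k\rho\big(X_k(u),X_{k+1}(u)\big)\,du\le\Delta|z|,\qquad\int_0^\Delta\sum_k|X_k(u)|\,du<\infty.$$
The first integrand is at most $|z|$ on a set of positive measure, and the second is finite almost everywhere. Choose $u$ with both properties. The sequence $X_k(u)$ is Cauchy, and its limit $z'$ satisfies $|z'|=0$ and $\rho(z,z')\le|z|$. Thus $z'$ is a nearest point to $z$ in $A$. ∎

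We now turn to the step-free distance. The next lemma is the classical quantile description of monotone couplings.

**Lemma B.7.** *An assignment $\pi$ of mass $m$ equals $(x,y)_\#\lambda|_{(0,m)}$ for two maps satisfying*
$$x(u')-x(u)\ge u'-u,\qquad y(u')-y(u)\ge u'-u\qquad(u<u').\tag{7}$$
*Moreover, $\pi=(\phi,\mathrm{id})_\#\pi^2=(\mathrm{id},\psi)_\#\pi^1$ for some nondecreasing maps $\phi,\psi$.*

*Proof.* We may assume $m>0$. The distribution functions $F_1,F_2$ of the marginals are $1$-Lipschitz. Let $x(u)=\min\{s:F_1(s)\ge u\}$, and define $y$ in the same way from $F_2$. Then $F_1(x(u))=F_2(y(u))=u$, which gives (7).

The support of $\pi$ is monotone, so its intersections with $(-\infty,s]\times\mathbb R$ and $\mathbb R\times(-\infty,t]$ are nested. Hence
$$\pi\big((-\infty,s]\times(-\infty,t]\big)=\min\{F_1(s),F_2(t)\}.$$
The measure $(x,y)_\#\lambda|_{(0,m)}$ takes the same values on these quadrants, so it equals $\pi$. Finally, extend $x,y$ to $[0,m]$ by limits, and take $\phi=x\circ F_2$ and $\psi=y\circ F_1$. ∎

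**Proposition B.8.** *Optimal assignments exist, and $\mathrm{CED}^0_\beta$ is a pseudometric on $\mathcal S$. It vanishes exactly when the restrictions of $P$ to $\{|P|>0\}$ and of $Q$ to $\{|Q|>0\}$ agree up to null sets.*

*Proof.* *Existence.* By (A3), some minimizing sequence $\pi_n$ converges weakly to a measure $\pi$. The marginal bounds pass to the limit by testing against continuous nonnegative functions. If two points of $\operatorname{supp}\pi$ violated monotonicity, so would all pairs of points taken in two small neighborhoods of them. Both neighborhoods have positive $\pi_n$-mass for large $n$, which is impossible. So $\pi$ is an assignment.

Choose compact sets $K_P,K_Q$ as in (A1). By Tietze's theorem, the restriction of $g_{PQ}$ to $K_P\times K_Q$ has a continuous extension $\tilde g$ bounded by $\sup|g_{PQ}|$. Every assignment gives mass at most $2\varepsilon$ to the complement of $K_P\times K_Q$. Its integrals of $g_{PQ}$ and $\tilde g$ therefore differ by at most $4\varepsilon\sup|g_{PQ}|$. As $\varepsilon$ is arbitrary, $\int g_{PQ}\,d\pi_n\to\int g_{PQ}\,d\pi$. By (4), $\pi$ is optimal.

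*Triangle inequality.* By Lemma B.7, assignments from $P$ to $Q$ and from $Q$ to $R$ can be written as
$$\pi'=(\phi,\mathrm{id})_\#(w'\lambda_Q),\qquad\pi''=(\mathrm{id},\psi)_\#(w''\lambda_Q),\qquad0\le w',w''\le1.$$
Put $w=\min(w',w'')$ and $\pi=(\phi,\psi)_\#(w\lambda_Q)$. Its support is monotone, and its marginals are dominated by the corresponding marginals of $\pi'$ and $\pi''$. So $\pi$ is an assignment from $P$ to $R$.

On $\operatorname{dom}Q$, let
$$g'(t)=g_{PQ}(\phi(t),t),\qquad g''(t)=g_{QR}(t,\psi(t)),\qquad\chi(t)=2\beta|Q(t)|,$$
with $g'$ and $g''$ set to $0$ where they are undefined. Since $|\cdot|$ is $1$-Lipschitz and $\beta\le1$, we have $g',g''\le\chi$. The triangle inequalities in $E$ and $\mathbb R$ give $g_{PR}(\phi,\psi)\ge g'+g''-\chi$ almost everywhere for $w\lambda_Q$. Moreover,
$$\begin{aligned}w(g'+g''-\chi)-(w'g'+w''g''-\chi)&=(1-w)\chi-(w'-w)g'-(w''-w)g''\\&\ge\big(1-\max(w',w'')\big)\chi\ \ge\ 0.\end{aligned}$$
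Integrating against $\lambda_Q$ yields
$$\int g_{PR}\,d\pi\ge\int g_{PQ}\,d\pi'+\int g_{QR}\,d\pi''-2\beta\|Q\|.$$
By (4), this says that $\operatorname{cost}(\pi)\le\operatorname{cost}(\pi')+\operatorname{cost}(\pi'')$.

*Remaining properties.* Symmetry and nonnegativity follow from (3). If $\pi$ has cost zero, then $s=t$ and $P(s)=Q(t)$ for $\pi$-almost all $(s,t)$. Also, $\pi^1=\lambda$ on $\{|P|>0\}$ and $\pi^2=\lambda$ on $\{|Q|>0\}$. The two restrictions therefore agree. Conversely, if they agree, the diagonal assignment on their common domain has cost zero. ∎

For $P\in\mathcal S^\Delta$ with subdivision intervals $I_i$, define
$$\Omega_\Delta(P)=\frac1\Delta\sum_i\iint_{I_i\times I_i}\rho(P(s),P(s'))\,ds\,ds'.$$
For $P\in\mathcal S$, let $P^{[\Delta]}\in\mathcal S^\Delta$ be obtained by shortening each component of the domain, at its right end, to the largest possible multiple of $\Delta$.

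**Theorem B.9.** *For $P,Q\in\mathcal S^\Delta$,*
$$0\le\mathrm{CED}^\Delta_\beta(P,Q)-\mathrm{CED}^0_\beta(P,Q)\le(1+\beta)\big(\Omega_\Delta(P)+\Omega_\Delta(Q)\big)+\frac{\alpha\Delta}3(T_P+T_Q),\tag{8}$$
*and (5) holds. For all $P,Q\in\mathcal S$,*
$$\lim_{\Delta\to0}\mathrm{CED}^\Delta_\beta\big(P^{[\Delta]},Q^{[\Delta]}\big)=\mathrm{CED}^0_\beta(P,Q).$$

*Proof.* Write $g=g_{PQ}$, and let $I_i=[s_i,s_i+\Delta)$ and $J_j=[t_j,t_j+\Delta)$ be the subdivision intervals of $P$ and $Q$. Given a $\Delta$-assignment $f$, sum the images of $\lambda|_{[0,\Delta)}$ under the maps $u\mapsto(s_i+u,t_{f(i)}+u)$. This is an assignment of the same cost, which proves the left inequality.

Define $\bar g$ on $I_i\times J_j$ as the constant $\frac1\Delta\int_0^\Delta g(s_i+u,t_j+u)\,du$. On this square,
$$\Delta\bar g=\beta\|P_i\|+\beta\|Q_j\|-D(P_i,Q_j).$$

Let $\pi$ be optimal, with $x,y,m$ as in Lemma B.7. For $\theta\in(0,\Delta)$, consider the points $u_k=\theta+k\Delta$ lying in $(0,m)$. For almost every $\theta$, each $(x(u_k),y(u_k))$ belongs to some square $I_{i_k}\times J_{j_k}$. By (7), both $i_k$ and $j_k$ increase strictly. The pairs $(i_k,j_k)$ thus form a $\Delta$-assignment, of cost
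$$\beta\|P\|+\beta\|Q\|-\Delta\sum_k\bar g\big(x(u_k),y(u_k)\big).$$
Its average over $\theta$ is $\beta\|P\|+\beta\|Q\|-\int\bar g\,d\pi$. The difference in (8) is therefore at most $\int(g-\bar g)\,d\pi$.

For $s\in I_i$, put
$$e_P(s)=\frac1\Delta\int_{I_i}\big[(1+\beta)\rho(P(s),P(s'))+\alpha|s-s'|\big]\,ds',$$
and define $e_Q$ likewise. The definition of $g$ gives $|g-\bar g|(s,t)\le e_P(s)+e_Q(t)$. Since $\pi^1\le\lambda_P$,
$$\int e_P\,d\pi^1\le\int e_P\,d\lambda_P=(1+\beta)\Omega_\Delta(P)+\alpha\Delta T_P/3.$$
The same bound for $Q$ proves (8).

Suppose that $P$ has finite variation $V_i$ on $I_i$, and let $\vartheta(s)$ be its variation on $[s_i,s]$. Then $\rho(P(s),P(s'))\le|\vartheta(s)-\vartheta(s')|$, and
$$\iint_{I_i\times I_i}|\vartheta(s)-\vartheta(s')|\,ds\,ds'=\int_0^{V_i}2\,\lambda(\vartheta>c)\,\lambda(\vartheta\le c)\,dc\le\frac{\Delta^2V_i}2.$$
So $\Omega_\Delta(P)\le\Delta V_P/2$, which gives (5).

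For arbitrary $P\in\mathcal S$, take a compact set $K_P$ as in (A1). Then
$$\Omega_\Delta(P^{[\Delta]})\le T_P\sup_{\substack{s,s'\in K_P\\|s-s'|\le\Delta}}\rho(P(s),P(s'))+2\varepsilon\operatorname{diam}_\rho(\operatorname{Im}P).$$
Hence $\Omega_\Delta(P^{[\Delta]})\to0$. The diagonal assignment also gives $\mathrm{CED}^0_\beta(P,P^{[\Delta]})=O(\Delta)$. The same holds for $Q$, and the limit follows from (8) and the triangle inequality. ∎

**Proposition B.10.** *Let $P$ and $Q$ consist of $n\ge1$ and $n'\ge1$ constant pieces. Some optimal assignment is a sum of at most $n+n'-1$ translations of intervals, each from a piece of $P$ into a piece of $Q$. If $E$ is geodesic, the three-step path of Sec. V-C is a $\mathrm{CED}^0_\beta$-geodesic.*

*Proof.* Let $I_i$ and $J_j$ be the intervals of constancy, in increasing order. Represent an optimal assignment by $x,y$ as in Lemma B.7. The sets $\{u:x(u)\in I_i,\ y(u)\in J_j\}$ are intervals. Their non-empty interiors $O_1<\dots<O_K$ cover $(0,m)$ up to a null set. The sum $i+j$ increases strictly along them, so $K\le n+n'-1$.

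Choose $u_k\in O_k$ at which $|x-y|$ is at most its mean over $O_k$. On $O_k$, replace $x$ and $y$ by
$$\tilde x(u)=x(u_k)+u-u_k,\qquad\tilde y(u)=y(u_k)+u-u_k.$$
By (7), $\tilde x(u)$ lies between $x(u_k)$ and $x(u)$, and likewise for $\tilde y$. The new images thus stay in the same pieces, and they remain disjoint and ordered. On $I_i\times J_j$, the function $g_{PQ}$ is a constant minus $\alpha|s-t|$. The new assignment therefore costs no more, and it is optimal.

It translates intervals $B_k$, on which $P\equiv z_k$, onto intervals $B_k+c_k$, on which $Q\equiv z'_k$. Put $B=\bigcup_kB_k$.

The first step consists of the restrictions of $P$ to $B\cup[v,\infty)$. By the diagonal assignment, the distance between the parameters $v\le v'$ is at most $\beta\int_{[v,v')\setminus B}|P|\,d\lambda_P$.

In the second step, the TVPD with parameter $\tau\in[0,1]$ equals $\gamma_k(\tau)$ on $B_k+\tau c_k$, where $\gamma_k$ is a constant-speed geodesic from $z_k$ to $z_k'$. These intervals are disjoint and ordered for $\tau=0$ and $\tau=1$, hence for all $\tau$. The distance between the parameters $\tau\le\tau'$ is at most
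$$(\tau'-\tau)\sum_k\lambda(B_k)\big(\rho(z_k,z'_k)+\alpha|c_k|\big).$$

The third step is symmetric to the first. The three totals are the three terms of (3), so (A4) concludes the proof. ∎

**Theorem B.11 (Main theorem).** *Let $E$ be a separable metric space, let $A\subset E$ be non-empty, and let $\alpha\in(0,1)$ and $\beta\in(0,1]$.*

1. *For every assignment $\pi$ between $P,Q\in\mathcal S$, the family $(G_v)$ of Sec. V-B goes from $P$ to $Q$ and satisfies the hypothesis of (A4) with $L=\operatorname{cost}(\pi)$.*
2. *The space $(\mathcal S,\mathrm{CED}^0_\beta)$ is geodesic. Any $P$ and $Q$ are joined by a geodesic each of whose points is a union of at most four restrictions of $P$ or $Q$ to disjoint intervals.*

*Proof.* *The curve.* The set $\Gamma=\operatorname{supp}\pi\cup\{(a,a),(b,b)\}$ is compact and monotone. Any two of its points satisfy $(s'-s)(t'-t)\ge0$, and hence
$$|(t'-s')-(t-s)|\le|(t'+s')-(t+s)|.$$
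The rule $\omega\big(\frac{s+t}2\big)=\frac{t-s}2$, for $(s,t)\in\Gamma$, therefore defines a $1$-Lipschitz function on a compact subset of $[a,b]$ containing $a$ and $b$. Extend it affinely across the complementary intervals. The maps $\xi,\eta$ of (6) are then nondecreasing and $2$-Lipschitz. They fix $a$ and $b$, and their curve contains $\Gamma$.

*Local costs.* For $I=[r,r')\subset[a,b)$, define:

- $P[I]$, the restriction of $P$ to the window $[\xi(r),\xi(r'))$;
- $Q[I]$, the restriction of $Q$ to the window $[\eta(r),\eta(r'))$;
- $\pi[I]$, the restriction of $\pi$ to $\{(s,t):(s+t)/2\in I\}$.

The measure $\pi[I]$ is carried by the product of the closed windows, and its marginals have no atoms. It is therefore an assignment between $P[I]$ and $Q[I]$. Let $\nu(I)\ge0$ be its cost.

By (4), $\nu$ is additive, so it extends to finite unions of such intervals. We have $\nu([a,b))=\operatorname{cost}(\pi)$. Both window lengths and the mass of $\pi[I]$ are at most $2\lambda(I)$, and the integrands in (4) are bounded. Thus $\nu\le M\lambda$ for some constant $M$.

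*Splicing.* Call a finite union $U\subset[a,b)$ of half-open intervals *admissible* if, for each of its components, $\omega\ge0$ at the left endpoint and $\omega\le0$ at the right endpoint.

Partition $[a,b)$ into consecutive intervals $I_1,\dots,I_k$, each contained in $U$ or disjoint from it. Select the piece $Q[I_i]$ if $I_i\subset U$, and the piece $P[I_i]$ otherwise. We claim that the selected windows are disjoint and ordered. At the common endpoint $r$ of $I_i$ and $I_{i+1}$, there are three cases.

- If both pieces come from the same input, their windows are adjacent.
- If $P$ is followed by $Q$, then $r$ is the left endpoint of a component of $U$, so $\xi(r)\le\eta(r)$.
- If $Q$ is followed by $P$, then $r$ is the right endpoint of a component of $U$, so $\eta(r)\le\xi(r)$.

This proves the claim. The union of the pieces is thus a TVPD $R_U$, which does not depend on the partition. We have $R_\emptyset=P$ and $R_{[a,b)}=Q$.

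Let $U\subset U'$ be admissible, and use a partition adapted to both. Match the $i$-th pieces of $R_U$ and $R_{U'}$ by $\pi[I_i]$ if $I_i\subset U'\setminus U$. Otherwise the two pieces are equal, and we match them diagonally. The windows are disjoint and ordered in both TVPDs, so the sum of these measures is an assignment. Its cost is $\nu(U'\setminus U)$. Hence
$$\mathrm{CED}^0_\beta(R_U,R_{U'})\le\nu(U')-\nu(U).\tag{9}$$

*A continuous family of admissible sets.* If $\omega(v)>0$, let $(v^-,v^+)$ be the component of $\{\omega>0\}$ containing $v$. Otherwise put $v^-=v^+=v$. Define
$$U_v=[a,v^-)\cup[v^-+v^+-v,\ v^+).$$
If $\omega(v)\le0$, then $U_v=[a,v)$ is admissible because $\omega(a)=0$. If $\omega(v)>0$, then $\omega$ vanishes at $a$, $v^-$ and $v^+$, and it is positive at $v^-+v^+-v$. So $U_v$ is again admissible. In both cases, $R_{U_v}=G_v$ and $\lambda(U_v)=v-a$.

These sets increase with $v$. This is clear within one component of $\{\omega>0\}$. For any other pair $v<w$, we have $v^+\le w^-$, and therefore
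$$U_v\subset[a,v^+)\subset[a,w^-)\subset U_w.$$
The function $\ell(v)=\nu(U_v)$ is thus nondecreasing and $M$-Lipschitz, and it runs from $0$ to $\operatorname{cost}(\pi)$. Together with (9), this proves the first claim.

For the second claim, choose $\pi$ optimal, which is possible by Proposition B.8, and apply (A4). ∎

**Remark.** The geodesic uses only restrictions and disjoint unions. Every subclass of $\mathcal S$ that contains $\varnothing$ and is closed under these two operations is therefore geodesic as well. Examples are the piecewise-continuous TVPDs, the TVPDs with $|P|>0$ everywhere, and the TVPDs whose diagrams have at most $n$ points.
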